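\documentclass{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{-1,1\}^n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\begin{frontmatter}

\title{Random projections of moment relaxations and the smallest semidefinite approximations of linear inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Poirion, Louren\c{c}o and Takeda proposed to shrink a linear program by aggregating its inequalities with a random non-negative matrix. We study how far inequalities can be compressed by any method that returns a conic relaxation. For every integer $d\ge1$, we show that every system of $m$ two-sided linear inequalities in $n$ variables is approximated within a factor $D$, for all objectives at once, by a semidefinite program of size $O(n^d\ln^3m+m/D^{4d})$. The program is a random projection of a moment relaxation. The same construction has size $O(m^{1-\sqrt\eps/(4\ln n)})$ at accuracy $1+\eps$, and it applies to second-order cone constraints and small semidefinite blocks. We then prove a lower bound for random systems that holds for all formulations over symmetric cones, with any number of auxiliary variables. For fixed $d$ the two bounds agree up to logarithmic factors whenever $n^dD^{4d}\le m\le n^{d+1}D^{2d-2}$. In these ranges the optimal size is therefore $m/D^{4d}$, up to such factors, and a random projection attains it.
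\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}

Random matrices of Johnson--Lindenstrauss type \cite{JL} can replace the equality constraints of a linear program (LP) by far fewer equalities while approximately preserving its value \cite{VPL}. Inequalities are harder, because a combination of inequalities is in general valid only if its coefficients are non-negative. Poirion, Louren\c{c}o and Takeda \cite{PLT} therefore considered the pair
\[
\left\{\begin{array}{ll}\min\limits_x & c^\top x\\ & Ax\ge b\end{array}\right.
\qquad\qquad
\left\{\begin{array}{ll}\min\limits_x & c^\top x\\ & SAx\ge Sb,\end{array}\right.
\]
where the entries of $S$ are squares of Gaussian variables. Their error bound contains several factors that depend on the instance, and in their experiments with zero-mean data the relative error is close to one. They also asked for an extension to symmetric cones that would cover second-order cone constraints and large numbers of small semidefinite blocks.

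Behind their work lies a basic question. \emph{How small can a relaxation of $m$ inequalities be, if it is built without seeing the objective and must have a prescribed accuracy?} To make this precise, let $\ell_1,\dots,\ell_m$ be affine functions on $\R^n$ and, for $D\ge1$, put
\begin{equation}\label{eq:P}
P=\{x:\ |\ell_i(x)|\le1\ \ \forall i\},\qquad P_D=\{x:\ |\ell_i(x)|\le D\ \ \forall i\}.
\end{equation}
We call $Q$ a \emph{$D$-relaxation} if $P\subseteq Q\subseteq P_D$. When the $\ell_i$ are linear, $P_D=DP$, so $Q$ preserves the value of every linear objective within a factor $D$. Every bounded LP can be written as in \eqref{eq:P} by rescaling the range of each slack to $[-1,1]$. A point of $P_{1+\eps}$ then violates each inequality by at most $\eps/2$ times that range.

We allow $Q$ to be described with auxiliary variables. As in \cite{PLT}, the quantity to be reduced is the number of linear inequalities plus the orders of the semidefinite blocks. We call it the \emph{size}. Let $q^*(m,n,D)$ be the least $q$ such that every system \eqref{eq:P} has a $D$-relaxation of size at most $q$. Our main result, Theorem~\ref{thm:main}, implies that for $2\le n\le m$, $m\ge3$ and every integer $d\ge1$,
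\begin{equation}\label{eq:intro}
\min\left\{\Big(\frac{n}{\hat D^2}\Big)^{d+1},\ \frac{m}{\hat D^{4d}}\right\}\ <\ q^*(m,n,D)\ \le\ \mathcal C\left(n^d\ln^3m+\frac{m}{D^{4d}}\right),
\end{equation}
where $\hat D=10^5D\ln^{5/2}m$. Hence, for fixed $d$ and up to powers of $\ln m$,
\[
q^*(m,n,D)\ \approx\ \frac{m}{D^{4d}}\qquad\text{whenever}\quad n^dD^{4d}\le m\le n^{d+1}D^{2d-2}.
\]
For example, the optimal size is $m/D^4$ for $m=n^2$ and $D\le n^{1/4}$, and it is $m/D^8$ for $m=n^3$ and $D\le n^{1/8}$. At accuracy $1+\eps$ with $0<\eps\le1$ we obtain
\[
m^{1-\mathcal C\ln\ln m/\ln n}\ \le\ q^*(m,n,1+\eps)\ \le\ \mathcal C\,m^{1-\sqrt\eps/(4\ln n)}.
\]
The two sides of \eqref{eq:intro} do not match for all parameters. Section~\ref{sec:lp} describes the gap that remains.

The upper bound comes from lifting first and projecting afterwards. One moment matrix, shared by all constraints, turns a violation by a factor $D$ into a violation by a factor at least $D^{2d}$. A random projection of the lifted constraints to a $k\times k$ matrix loses a factor of order $\sqrt{m/k}$. Balancing the two factors gives $k\approx m/D^{4d}$. The argument works for constraints over any symmetric cones of small rank, which addresses the question raised in \cite{PLT}.

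The lower bound holds for a system with independent random signs as coefficients. It applies to every formulation over a symmetric cone, however it is computed from the data. Second-order cones of any dimension are allowed, and each counts only $2$ towards the size. In particular, random polytopes with $m=n^{O(1)}$ pairs of facets need semidefinite formulations of size $m/\operatorname{polylog}m$.

We now turn to related work. Projections of equality constraints were extended to symmetric cones in \cite{LPV}. Bluhm and Stilck Fran\c{c}a \cite{BF} sketch semidefinite programs by conjugation with a random matrix, and two-sided sketches are used to estimate eigenvalues in \cite{AN}. Dey and Xu \cite{DX} project inequalities with a signed Gaussian matrix. Their projected problem is not a relaxation, and they obtain a one-sided bound involving the norms of an optimal multiplier. The guarantees on the optimal value in these papers concern one objective and depend on the norms of optimal solutions. Ours is an inclusion between feasible sets.

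Our construction borrows three known ideas. Barvinok \cite{Bar} combined Chebyshev polynomials with a lift to a space of polynomials, in order to approximate convex bodies by polytopes whose size depends on $n$ and $D$ only. Jensen's inequality for moment relaxations appears in \cite{Las}. The weights in Section~\ref{sec:rand} come from the optimal designs of Kiefer and Wolfowitz \cite{KW}.

Lower bounds on formulations with auxiliary variables go back to Yannakakis \cite{Yan}. Kwan, Sauermann and Zhao \cite{KSZ} showed that random polytopes with $m$ vertices in fixed dimension have optimal linear formulations of size $\Theta(\sqrt m)$. They also constructed polytopes of dimension $m^{o(1)}$ that need linear size $m^{1-o(1)}$. For the semidefinite size of random or generic polytopes, the bounds known to us come from counting and are of order roughly $(mn)^{1/4}$ or less \cite{GRT,BDP,AKW}.

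Our proof follows the plan of Lee, Raghavendra and Steurer \cite{LRS}, which is to approximate a positive matrix-valued function by squares of essentially low degree. The test function is a truncated likelihood ratio, as in pseudo-calibration \cite{BHK}. The noise operator was used against linear formulations by Fawzi \cite{Faw}, and it appears in the recent exponential lower bounds for semidefinite formulations \cite{KL,BI}. For an exponential lower bound one can afford to lose a power of the size. To match our upper bound we need the exact power of both $m$ and $D$.

Section~\ref{sec:conc} collects standard facts, and Section~\ref{sec:rand} proves two properties of random sign matrices. Section~\ref{sec:proj} defines and analyzes the projected problem. Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:lp} combines the two results. Table~\ref{tab} lists the notation.

\begin{table}[tb]
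\centering
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$\mathcal C$ & an absolute constant, possibly different at each occurrence\\ \hline
$\mathcal S^N_+$ & the positive semidefinite matrices of order $N$\\ \hline
$\|M\|_2$ & the operator norm of a matrix $M$\\ \hline
$\Diag(y)$ & the diagonal matrix with diagonal $y$\\ \hline
$T_d$ & the Chebyshev polynomial of the first kind of degree $d$\\ \hline
$x_S$ & the product $\prod_{j\in S}x_j$, for $S\subseteq\{1,\dots,n\}$\\ \hline
$\E_i$ & the average over $i\in\{1,\dots,m\}$\\ \hline
$\hat D$ & the number $10^5D\ln^{5/2}m$\\ \hline
\end{tabular}
\caption{Notation. Throughout, $m\ge3$.}\label{tab}
\end{table}

\section{Concentration inequalities and symmetric cones}\label{sec:conc}

A \emph{random sign} is a uniform variable on $\{-1,1\}$.

\begin{lem}\label{lem:scalar}
Let $\xi$ and $\xi'$ be independent. Suppose each is a linear combination of independent random signs whose coefficient vector has Euclidean norm at most one. Then $\Pr(|\xi|>t)\le2e^{-t^2/2}$ for $t>0$, and $\E e^{\lambda\xi\xi'}\le e^{\lambda^2}$ for $|\lambda|\le1/2$.
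\end{lem}
\begin{proof}
We have $\E e^{t\xi}\le e^{t^2/2}$, and likewise for $\xi'$. This gives the tail bound. If $\gamma$ is an independent standard Gaussian variable, then
\[
\E e^{\lambda\xi\xi'}\le\E e^{\lambda^2\xi^2/2}=\E e^{\lambda\xi\gamma}\le\E e^{\lambda^2\gamma^2/2}=(1-\lambda^2)^{-1/2}\le e^{\lambda^2}.\qedhere
\]
\end{proof}

\begin{prop}[Matrix Rademacher and Chernoff bounds \cite{Tro}]\label{prop:tropp}
\leavevmode
\begin{enumerate}[(i)]
\item Let $A_j$ be fixed symmetric matrices of order $N$ with $\|\sum_jA_j^2\|_2\le\sigma^2$, and let $\epsilon_j$ be independent random signs. Then $\Pr(\|\sum_j\epsilon_jA_j\|_2>t\sigma)\le2Ne^{-t^2/2}$ for $t>0$.
\item Let $X_j\in\mathcal S^N_+$ be independent with $\|X_j\|_2\le b$. If $t\ge e^2\|\sum_j\E X_j\|_2$, then $\Pr(\|\sum_jX_j\|_2\ge t)\le Ne^{-t/b}$.
\end{enumerate}
\end{prop}

\begin{rmk}\label{rmk:net}
By the usual volume argument, the unit ball of any norm on $\R^N$ contains a $\frac18$-net, for that norm, with at most $17^N$ points.
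\end{rmk}

We recall some facts on symmetric cones; see \cite{FK}. A symmetric cone is the cone of squares $\K$ of a Euclidean Jordan algebra $(\V,\circ)$ with identity $\e$. We write $u\preceq v$ for $v-u\in\K$. If $\V$ has rank $q$, then every $v\in\V$ has a spectral decomposition $v=\sum_{j=1}^q\lambda_jc_j$, where the $c_j$ are orthogonal idempotents of trace one with sum $\e$. For a polynomial $p$ we have $p(v)=\sum_jp(\lambda_j)c_j$. We put $\tr v=\sum_j\lambda_j$ and $\|v\|_\infty=\max_j|\lambda_j|$.

The cone $\K$ consists of the elements with non-negative eigenvalues, and it is self-dual for $\langle u,v\rangle=\tr(u\circ v)$. In particular,
\begin{equation}\label{eq:psdform}
v\mapsto\langle Z,v^2\rangle\ \text{ is a positive semidefinite quadratic form for every }Z\in\K.
\end{equation}
Every interior point of $\K$ is mapped to $\e$ by a linear automorphism of $\K$. Every non-zero face of $\K$ is a symmetric cone of rank at most $q$ in its linear span. Both $\R^q_+$ and $\mathcal S^q_+$ have rank $q$, a second-order cone has rank $2$, and ranks add under products. A reader interested only in semidefinite programs may take $\V$ to be the symmetric matrices, with $u\circ v=(uv+vu)/2$.

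\begin{defi}\label{def:form}
A \emph{formulation of size $q$} of a set $Q\subseteq\R^n$ is a description
\[
Q=\{x:\ \exists u\ \text{ such that }\ (x,u)\in\mathcal L,\ \ \mathcal A(x,u)\in\K\},
\]
where $\mathcal L$ is an affine subspace, $\mathcal A$ is an affine map and $\K$ is a symmetric cone of rank $q\ge1$. It is \emph{semidefinite} if $\K$ is a product of a non-negative orthant and real positive semidefinite cones.
\end{defi}

\section{Properties of random sign matrices}\label{sec:rand}

Let $G,H\in\R^{k\times m}$ have independent entries, uniform on $\{\pm k^{-1/2}\}$. Their columns $g_i,h_i$ are unit vectors. Our projection is the linear map
\[
\mathcal G(y)=G\Diag(y)H^\top=\sum_{i=1}^my_i\,g_ih_i^\top,\qquad y\in\R^m.
\]
We apply it to vectors $y$ that depend linearly on a matrix $X\in\mathcal S^N_+$. These vectors may span a space of dimension about $N^2$. The next result shows that $k$ slightly larger than $N$ is nevertheless enough.

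\begin{prop}\label{prop:proj}
Let $M_1,\dots,M_m\in\mathcal S^N_+$ and let $y(X)=(\langle M_i,X\rangle)_{i\le m}$. There is a probability vector $\pi\in\R^m$, depending only on the $M_i$, with the following property. If $N\ln^3m\le k\le m$, then with probability at least $1-4m^{-2}-e^{-k}$ both statements below hold.
\begin{enumerate}[(i)]
\item If $z\in\R^N$ and $\max_iy_i(zz^\top)\le1$, then $\|\mathcal G(y(zz^\top))\|_2\le52\sqrt{m/k}$.
\item If $X\in\mathcal S^N_+$ and $\pi^\top y(X)\le1$, then $\max_iy_i(X)\le\|\mathcal G(y(X))\|_2+46\sqrt{m/k}$.
\end{enumerate}
\end{prop}
\begin{proof}
Restricting to the range of $\sum_iM_i$, we may assume that this matrix is invertible.

\emph{The weights.} Let $\pi^0$ maximize $\ln\det(\sum_i\pi^0_iM_i)$ over the simplex, and let $W_0=\sum_i\pi_i^0M_i$. The derivative in the direction of the $j$th vertex is $\tr(W_0^{-1}M_j)-N$, so $\tr(W_0^{-1}M_j)\le N$. Put
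\[
\pi_i=\frac12\Big(\pi^0_i+\frac1m\Big),\qquad W=\sum_i\pi_iM_i,\qquad\tilde M_j=W^{-1/2}M_jW^{-1/2}.
\]
Since $W\succeq W_0/2$, we have $\|\tilde M_j\|_2\le\tr\tilde M_j\le2N$. Since $W\succeq\sum_jM_j/(2m)$, we have $\sum_j\tilde M_j\preceq2mI$. Hence
\begin{equation}\label{eq:var}
\sum_j\tilde M_j^2\preceq4mN\,I.
\end{equation}

\emph{Proof of (i).} Give $\R^N$ the norm $\max_i(z^\top M_iz)^{1/2}$ and give $\R^k$ the Euclidean norm. Consider the four-linear form
\[
\Xi(u,v,z,z')=\sum_i(g_i^\top u)(h_i^\top v)(z^\top M_iz').
\]
For fixed arguments in the unit balls we have $|z^\top M_iz'|\le1$. Lemma~\ref{lem:scalar} with $\lambda=\frac12\sqrt{k/m}$ gives $\E e^{\lambda k\Xi}\le e^{k/4}$, and so
\[
\Pr\big(\Xi>26\sqrt{m/k}\big)\le e^{k/4-13k}.
\]
Take a $\frac18$-net of each of the four balls. Their product has at most $17^{2k+2N}\le e^{11.4k}$ points. Except with probability $e^{-k}$, we therefore have $\Xi\le26\sqrt{m/k}$ on this product. Moving the four arguments to the nets one at a time changes $\Xi$ by at most $\frac48\sup\Xi$. Thus $\sup\Xi\le52\sqrt{m/k}$, and (i) is the case $z=z'$.

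\emph{Proof of (ii).} Let $\xi_{ij}=(g_i^\top g_j)(h_i^\top h_j)$. By Lemma~\ref{lem:scalar}, except with probability $2m^{-2}$ we have $|\xi_{ij}|\le8\ln m/k$ for all $i\ne j$.

Fix $i$ and condition on $g_i,h_i$. The variables $\xi_{ij}$, $j\ne i$, are then independent and symmetric. Condition further on their absolute values, and apply Proposition~\ref{prop:tropp}(i) with \eqref{eq:var}. Except with probability $2Nm^{-4}$,
\[
\Big\|\sum_{j\ne i}\xi_{ij}\tilde M_j\Big\|_2\le\sqrt{8\ln m}\cdot2\sqrt{mN}\cdot\max_{j\ne i}|\xi_{ij}|.
\]
So, except with total probability $4m^{-2}$, for every $i$ this norm is at most
\[
\frac{16\sqrt8\,\sqrt{mN}\,\ln^{3/2}m}{k}\le46\sqrt{m/k}.
\]
Now let $X$ be as in (ii), $y=y(X)$ and $\tilde X=W^{1/2}XW^{1/2}$. Then $\tilde X\succeq0$ and $\tr\tilde X=\pi^\top y\le1$. The claim follows from the identity
\[
y_i=g_i^\top\mathcal G(y)h_i-\Big\langle\sum_{j\ne i}\xi_{ij}\tilde M_j,\ \tilde X\Big\rangle.\qedhere
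\]
\end{proof}

The next lemma is the only property of a random system that the lower bound uses. For a vector $a_i$ we write $a_{i,B}=\prod_{j\in B}a_{ij}$.

\begin{lem}\label{lem:rows}
Let $2\le n\le m$ and let $a_1,\dots,a_m$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. With probability at least $1-2m^{-7}$, for every $l\ge0$ and all real numbers $v_B$,
\begin{equation}\label{eq:rows}
\E_i\Big(\sum_{|B|=l}a_{i,B}v_B\Big)^2\le8\ln m\cdot\max\Big\{\frac1{n^l},\frac1m\Big\}\sum_{|B|=l}v_B^2.
\end{equation}
\end{lem}
\begin{proof}
The cases $l=0$ and $l>n$ are trivial. Otherwise the vectors $\chi_i=(a_{i,B})_{|B|=l}$ have at most $m^l$ coordinates. They satisfy $\|\chi_i\|_2^2=\binom nln^{-l}\le1/l!$, and $\chi_i\chi_i^\top$ has expectation $n^{-l}I$. Apply Proposition~\ref{prop:tropp}(ii) with $t=8\ln m\cdot\max\{mn^{-l},1\}$. The failure probability is at most $m^{l-8\cdot l!}\le m^{-7l}$. Now sum over $l\ge1$.
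\end{proof}

\section{The projected problem}\label{sec:proj}

We treat a more general system than \eqref{eq:P}. For $i\le m$, let $\ell_i$ be an affine map from $\R^n$ to a Euclidean Jordan algebra of rank at most $s$, and put
\[
P=\{x:\ -\e\preceq\ell_i(x)\preceq\e\ \ \forall i\},\qquad P_D=\{x:\ \|\ell_i(x)\|_\infty\le D\ \ \forall i\}.
\]
Linear inequalities have $s=1$. Second-order cone constraints of any dimension have $s=2$, and semidefinite blocks of order $p$ have $s=p$.

Fix $d\ge1$ and let $N=\binom{n+d}d$. Let $z(\zeta)\in\R^N$ be the vector of monomials of degree at most $d$ in the variables $\zeta=(\zeta_1,\dots,\zeta_n)$. The element $T_d(\ell_i(\zeta))$ is a linear function of $z(\zeta)$. Hence there are matrices $M_i\in\mathcal S^N_+$ with
\[
\frac1s\tr\big(T_d(\ell_i(\zeta))^2\big)=z(\zeta)^\top M_i\,z(\zeta).
\]
Let $\pi$ be given by Proposition~\ref{prop:proj} for these matrices. The auxiliary variable of the projected problem is a linear functional $L$ on the polynomials in $\zeta$ of degree at most $2d$. We write $X=L(zz^\top)$ for its moment matrix and $y_i=\langle M_i,X\rangle$. The projected problem is
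\begin{equation}\label{eq:projected}
\left\{\begin{array}{ll}
\min\limits_{x,L}&c^\top x\\
&L(1)=1,\quad L(\zeta_j)=x_j\quad(j\le n)\\
&X\succeq0\\
&\pi^\top y\le1\\
&\|G\Diag(y)H^\top\|_2\le52\sqrt{m/k}.
\end{array}\right.
\end{equation}
Let $Q$ be the set of its feasible $x$. The last constraint is a linear matrix inequality of order $2k$. So \eqref{eq:projected} is a semidefinite formulation of $Q$ of size $N+2k+1$.

\subsection{Amplifying a violation}

\begin{lem}\label{lem:jensen}
Suppose $L(1)=1$, $L(\zeta_j)=x_j$ for all $j$, and $X\succeq0$. If $\|\ell_i(x)\|_\infty\ge1$, then
\[
T_d(\|\ell_i(x)\|_\infty)^2\le s\,y_i.
\]
\end{lem}
\begin{proof}
Let $\lambda$ be an eigenvalue of $\ell_i(x)$ of largest absolute value, and let $c_0$ be its idempotent. Since $T_d^2$ is even, we may replace $\ell_i$ by $-\ell_i$ and assume $\lambda\ge1$. For univariate polynomials $p$ of degree at most $2d$ define
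\[
\varphi(p)=L\big(\langle c_0,p(\ell_i(\zeta))\rangle\big).
\]
Then $\varphi(1)=1$, and $\varphi(t)=\lambda$ because $\ell_i$ is affine.

If $\deg g\le d$, then by \eqref{eq:psdform} the polynomial $\langle c_0,g(\ell_i(\zeta))^2\rangle$ is a sum of squares of polynomials of degree at most $d$. Since $X\succeq0$, this gives $\varphi(g^2)\ge0$. A non-negative univariate polynomial is a sum of squares, so $\varphi(p)\ge0$ whenever $p\ge0$ on $\R$. The same reasoning with $\e-c_0$ in place of $c_0$ gives $\varphi(T_d^2)\le sy_i$.

Let $\tau$ be the tangent line to $T_d^2$ at $\lambda$, and let $t_0<1$ be the largest root of $T_d$. On $[t_0,\infty)$ the polynomials $T_d,T_d',T_d''$ are non-negative, so $T_d^2$ is convex and lies above $\tau$. For $t\le t_0$ we have $\tau(t)\le\tau(t_0)\le0$. Thus $T_d^2\ge\tau$ on $\R$, and
\[
sy_i\ge\varphi(T_d^2)\ge\varphi(\tau)=\tau(\lambda)=T_d(\lambda)^2.\qedhere
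\]
\end{proof}

\subsection{Bounding the projected problem}

\begin{thm}\label{thm:upper}
Let $D\ge1$ and suppose that
\[
\max\Big\{N\ln^3m,\ \frac{10^4s^2m}{T_d(D)^4}\Big\}\le k\le m.
\]
Then $P\subseteq Q\subseteq P_D$ with probability at least $1-4m^{-2}-e^{-k}$.
\end{thm}
\begin{proof}
Assume that both statements of Proposition~\ref{prop:proj} hold.

Let $x\in P$ and let $L$ be evaluation at $x$. Then $X=z(x)z(x)^\top$. Since $|T_d|\le1$ on $[-1,1]$, we have $0\le y_i\le1$ for all $i$. Hence $\pi^\top y\le1$, and statement (i) gives the last constraint of \eqref{eq:projected}. So $x\in Q$.

Conversely, let $(x,L)$ be feasible. By statement (ii), for every $i$,
\[
sy_i\le98s\sqrt{m/k}\le T_d(D)^2.
\]
As $T_d$ is strictly increasing on $[1,\infty)$, Lemma~\ref{lem:jensen} gives $\|\ell_i(x)\|_\infty\le D$.
\end{proof}

\begin{cor}\label{cor:value}
Suppose that $P\subseteq Q\subseteq P_{1+\eps}$, and that $\|\ell_i(x_0)\|_\infty\le1-\sigma$ for some $x_0$, some $\sigma>0$ and all $i$. Let $c$ be any objective with finite minimum $v(P)$ over $P$, and let $v(Q)$ be its infimum over $Q$. Then
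\[
v(P)-\frac\eps\sigma\big(c^\top x_0-v(P)\big)\le v(Q)\le v(P).
\]
\end{cor}
\begin{proof}
If $x\in Q$, then $x_0+\frac{\sigma}{\sigma+\eps}(x-x_0)\in P$ by the triangle inequality. Evaluate $c$ at this point.
\end{proof}

The proof also shows how to turn a solution of the projected problem into a feasible point of the original one.

\begin{rmk}
The aggregation $Sy$ of \cite{PLT} is the diagonal of $T\Diag(y)T^\top$ for a random matrix $T$. Our map $\mathcal G(y)$ is an off-diagonal block of such a product, with $T$ obtained by stacking $G$ and $H$. One could instead aggregate the inequalities $y_i\le1$ by summing them in $k$ groups. This gives $y_i\le\lceil m/k\rceil$ and leads to $k\approx sm/T_d(D)^2$. The matrix constraint squares this saving.
\end{rmk}

\section{A lower bound for all conic formulations}\label{sec:low}

The aim of this section is the following theorem.

\begin{thm}\label{thm:lower}
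Let $2\le n\le m$, let $a_1,\dots,a_m\in\{\pm n^{-1/2}\}^n$ satisfy \eqref{eq:rows}, and let $P=\{x:\ |a_i^\top x|\le1\ \forall i\}$. Let $D\ge1$, and let $d\ge1$ be an integer. Suppose that $Q\supseteq P$ has a formulation of size
\begin{equation}\label{eq:small}
q\le\min\left\{\Big(\frac n{\hat D^2}\Big)^{d+1},\ \frac m{\hat D^{4d}}\right\}.
\end{equation}
Then $\sup_{x\in Q}a_i^\top x>D$ for at least $3m/4$ indices $i$.
\end{thm}

We prove it after some preliminary results. The plan is as follows. Most vertices of a suitably scaled cube lie in $P$, so they have lifts that satisfy the conic constraint. We form a signed average of these lifts that violates the $i$th inequality. To show that this average still satisfies the conic constraint, we write the smoothed lift as a sum of squares and treat each square separately.

We assume \eqref{eq:rows} and \eqref{eq:small} throughout the section, and we set
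\[
\theta=4\sqrt{\ln m},\qquad R=9\theta D,\qquad J=\lceil8\ln m\rceil,\qquad\rho=e^{-1/J},\qquad\beta=4RJ.
\]
Since $J\le9\ln m$ and $q\ge1$, we have
\begin{equation}\label{eq:params}
8J\beta\le\hat D\le\sqrt n,\qquad\hat D^{4d}\le m,\qquad q\le m,\qquad2d\le J.
\end{equation}
The symbol $\E$ denotes the expectation over a uniform $x\in\cube$, and $\V$ is a Euclidean Jordan algebra of rank at most $q$. We identify a function $F$ on $\cube$ with its multilinear extension $\sum_Sx_S\hat F(S)$. The noise operator
\[
U_\rho F=\sum_S\rho^{|S|}x_S\hat F(S)
\]
is self-adjoint and preserves expectations. On the cube, its values are convex combinations of values of $F$.

\subsection{Decomposition into smooth squares}

\begin{lem}\label{lem:peel}
Let $V:\cube\to\V$ and $\mu>0$ satisfy $0\preceq V(x)\preceq\mu\e$ and $\E V\preceq\e$. Then there are functions $Y_0,\dots,Y_{J-1}$ and $V_J$ such that
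\[
U_\rho^JV=\sum_{h=0}^{J-1}U_\rho^{J-1-h}\big((U_\rho Y_h)^2\big)+V_J,
\]
where $\E Y_h^2\preceq\e$ for all $h$, and $0\preceq V_J(x)\preceq4^{-J}\mu\e$.
\end{lem}
\begin{proof}
Let $\mu_h=4^{-h}\mu$ and $V_0=V$. Define
\[
V_{h+1}=U_\rho V_h-\frac{(U_\rho V_h)^2}{\mu_h},\qquad Y_h=\frac{V_h}{\sqrt{\mu_h}}.
\]
The function $t\mapsto t-t^2/\mu_h$ maps $[0,\mu_h]$ into $[0,\mu_h/4]$. By induction, $0\preceq V_h(x)\preceq\mu_h\e$. It follows that $Y_h^2\preceq V_h$. Also $\E V_{h+1}\preceq\E V_h$, so $\E Y_h^2\preceq\e$. Iterating $U_\rho V_h=(U_\rho Y_h)^2+V_{h+1}$ gives the identity.
\end{proof}

\subsection{Signed averages of a smooth square}

For $a\in\{\pm n^{-1/2}\}^n$ and $t>0$, define
\[
w_{a,t}(x)=\sum_{\nu=0}^{2d}b_\nu(t)\sum_{|S|=\nu}a_Sx_S,\qquad b_\nu(t)=t^\nu+2^{-2d-1}(-2t)^\nu.
\]
This is the truncation at degree $2d$ of a positive combination of the products $\prod_j(1+ta_jx_j)$ and $\prod_j(1-2ta_jx_j)$. The combination is chosen so that $b_{2d+1}=0$, which is needed to reach both exponents in \eqref{eq:small}. Direct computation gives
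\begin{equation}\label{eq:w}
1\le\E w_{a,t}\le\tfrac98,\qquad\E[w_{a,t}\,a^\top x]\ge\tfrac34t,\qquad U_\rho w_{a,t}=w_{a,\rho t}.
\end{equation}
For $t\le R$ we have $|b_\nu(t)|\le2(2R)^\nu$ for all $\nu$, and $|b_\nu(t)|\le\frac32R^{2d}$ for $\nu\le2d$. Since $\sum_{|S|=\nu}a_S^2\le1/\nu!$, Parseval's identity and \eqref{eq:params} give
\begin{equation}\label{eq:wnorm}
(\E w_{a,t}^2)^{1/2}\le3R^{2d}\le3\sqrt m\qquad(0<t\le R).
\end{equation}

\begin{prop}\label{prop:square}
Let $F=U_\rho Y$, where $Y:\cube\to\V$ satisfies $\E Y^2\preceq\e$, and let $0<t\le R$. There are numbers $\Delta_1,\dots,\Delta_m\ge0$ with $\E_i\Delta_i\le1/(8J)$ such that
\[
\E[w_{a_i,t}F^2]\succeq-\Delta_i\e\qquad\text{for all }i.
\]
\end{prop}
\begin{proof}
Fix $Z\in\K$ with $\tr Z=1$. For $\V$-valued functions on the cube put
\[
(f,f')_Z=\E\langle Z,f\circ f'\rangle,\qquad\|f\|_Z^2=(f,f)_Z,\qquad\|f\|^2=\E\tr(f^2).
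\]
Since $0\preceq Z\preceq\e$, fact \eqref{eq:psdform} shows that $(\cdot,\cdot)_Z$ is positive semidefinite and that $\|f\|_Z\le\|f\|$. Parseval's identity holds for both forms. The assumption on $Y$ gives $\|Y\|_Z^2\le1$ and $\|Y\|^2\le q$.

\emph{Step 1: a power series.} Let $a=a_i$, $|\tau|<\sqrt n$ and $\sigma=(1-\tau^2/n)^{1/2}$. Under the probability density $\prod_j(1+\tau a_jx_j)$ on the cube, the coordinates are independent, with means $\tau a_j$ and second moments $1$. The vector $\sigma x+\tau a$, with $x$ uniform, has the same properties. The square of the multilinear extension of $F$ has degree at most two in each variable. Therefore
\[
\E\Big[\prod_j(1+\tau a_jx_j)\,F(x)^2\Big]=\E\big[F(\sigma x+\tau a)^2\big].
\]
Expand $F(\sigma x+\tau a)=\sum_{j\ge0}\tau^jf_j(x)$. The functions $f_j$ depend on $i$ but not on $Z$. Comparing the coefficients of $\tau^\nu$ for $\nu\le2d$, we obtain
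\begin{equation}\label{eq:expand}
\langle Z,\E[w_{a,t}F^2]\rangle=\sum_{j+l\le2d}b_{j+l}(t)\,(f_j,f_l)_Z.
\end{equation}

\emph{Step 2: the coefficients.} We claim that for $0\le j\le J$,
\begin{equation}\label{eq:coef}
\|f_j\|_Z\le J^j,\qquad\E_i\|f_j\|^2\le qJ\cdot J^{2j}\max\{n^{-j},m^{-1}\}.
\end{equation}
Expanding $\sigma^{|S|}$ by the binomial series gives $f_j=\sum_{2u+l=j}f_{u,l}$, where
\[
\hat f_{u,l}(S)=\Big(-\frac1n\Big)^u\binom{|S|/2}{u}\sum_{|B|=l,\ B\cap S=\emptyset}a_B\,\hat F(S\cup B).
\]
We have $|\binom{|S|/2}u|\le|S|^u$, with the convention $0^0=1$. By the Cauchy--Schwarz inequality and $\sum_{|B|=l}a_B^2\le1$,
\begin{align*}
\|f_{u,l}\|_Z^2&\le n^{-2u}\sum_S|S|^{2u}\sum_{|B|=l,\ B\cap S=\emptyset}\langle Z,\hat F(S\cup B)^2\rangle\\
&\le n^{-2u}\sum_A|A|^{j}e^{-2|A|/J}\,\langle Z,\hat Y(A)^2\rangle\ \le\ n^{-2u}\Big(\frac{J^2}2\Big)^j\|Y\|_Z^2.
\end{align*}
The second inequality uses that a set $A$ has at most $|A|^l$ subsets $B$ of size $l$. The third uses $\max_{\nu\ge0}\nu^je^{-2\nu/J}=(jJ/(2e))^j$ and $j\le J$.

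Now repeat this calculation for the norm $\|\cdot\|$, averaged over $i$. In place of the Cauchy--Schwarz inequality, apply \eqref{eq:rows} to each coordinate in an orthonormal basis of $\V$. Since $8\ln m\le J$, this gives
\[
\E_i\|f_{u,l}\|^2\le n^{-2u}\,J\max\{n^{-l},m^{-1}\}\Big(\frac{J^2}2\Big)^j\|Y\|^2.
\]
We have $n^{-2u}\max\{n^{-l},m^{-1}\}\le\max\{n^{-j},m^{-1}\}$, and there are $\lfloor j/2\rfloor+1\le2^{j/2}$ pairs $(u,l)$. The triangle inequality proves \eqref{eq:coef}.

\emph{Step 3: comparison with a non-negative polynomial.} Let $r$ be the largest integer with $n^r\le m$, so that $r\le J$. The polynomial $p(\tau)=\|\sum_{j\le r}\tau^jf_j\|_Z^2$ is non-negative on $\R$. Hence
\begin{equation}\label{eq:positive}
\sum_{j,l\le r}b_{j+l}(t)\,(f_j,f_l)_Z=p(t)+2^{-2d-1}p(-2t)\ge0.
\end{equation}
Because $b_{2d+1}=0$, the sums in \eqref{eq:expand} and \eqref{eq:positive} differ only in the pairs belonging to
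\[
I_1=\{j,l\le r,\ \ j+l\ge2d+2\}\quad\text{or}\quad I_2=\{\max(j,l)>r,\ \ j+l\le2d\}.
\]
All indices in these pairs are at most $J$. By the first bound in \eqref{eq:coef}, the quantity \eqref{eq:expand} is at least $-\Delta_i$, where
\[
\Delta_i=\sum_{I_1}2(2R)^{j+l}\|f_j\|\,\|f_l\|+\sum_{I_2}2(2R)^{j+l}\,\|f_{\max(j,l)}\|\,J^{\min(j,l)}.
\]
This number does not depend on $Z$. By self-duality, $\E[w_{a_i,t}F^2]\succeq-\Delta_i\e$.

It remains to average over $i$. There are at most $\nu+1\le2^\nu$ pairs with $j+l=\nu$. The second bound in \eqref{eq:coef} and the Cauchy--Schwarz inequality give
\begin{align*}
\E_i\Delta_i&\le2qJ\sum_{\nu\ge2d+2}\Big(\frac\beta{\sqrt n}\Big)^\nu+2\sqrt{\frac{qJ}m}\sum_{\nu\le2d}\beta^\nu\\
&\le4qJ\Big(\frac{\beta^2}n\Big)^{d+1}+4\sqrt{\frac{qJ}m}\,\beta^{2d}\ \le\ 4J\Big(\frac\beta{\hat D}\Big)^{2d+2}+4\sqrt J\Big(\frac\beta{\hat D}\Big)^{2d}.
\end{align*}
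Here we used $2\le\beta\le\sqrt n/2$, and then \eqref{eq:small}. Since $\beta/\hat D\le1/(8J)$ and $d\ge1$, each of the last two terms is at most $1/(16J)$.
\end{proof}

\subsection{Constructing a violating point}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega=\{x\in\cube:\ x/\theta\in P\}$. This set is symmetric about the origin. By Lemma~\ref{lem:scalar}, its complement has probability at most $2m^{-7}\le m^{-4}$.

Take a formulation of $Q$ as in Definition~\ref{def:form}. For each $x\in\Omega$, choose a vector $u(x)$ that certifies $x/\theta\in Q$, and let $V(x)=\mathcal A(x/\theta,u(x))\in\K$. Put $V(x)=0$ outside $\Omega$. Let $\omega$ be a real function supported on $\Omega$, possibly taking negative values. Since $\mathcal L$ and $\mathcal A$ are affine,
\begin{equation}\label{eq:member}
\E\omega>0\ \text{ and }\ \E[\omega V]\in\K\quad\Longrightarrow\quad\frac{\E[\omega x]}{\theta\,\E\omega}\in Q.
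\end{equation}

The smallest face of $\K$ that contains $\E V$ contains every $V(x)$, and $\E V$ lies in its relative interior. To verify the condition $\E[\omega V]\in\K$, we may pass to this face and apply an automorphism. We can therefore assume that $\E V=\e$, in an algebra of rank at most $q$. (If the face is $\{0\}$, the condition holds for every $\omega$, and we go directly to the last paragraph with $\Omega'=\Omega$.)

Let $\Omega'=\{x\in\Omega:\ \tr V(x)\le m^5\}$. Since $\E\tr V\le q\le m$, Markov's inequality shows that the complement of $\Omega'$ has probability at most $2m^{-4}$. Apply Lemma~\ref{lem:peel} to $V'=\mathbf 1_{\Omega'}V$ with $\mu=m^5$. Using \eqref{eq:w} and $\rho^J=1/e$, and writing $t_h=\rho^{J-1-h}R$, we get
\[
\E[w_{a_i,R/e}V']=\E[w_{a_i,R}\,U_\rho^JV']=\sum_{h=0}^{J-1}\E\big[w_{a_i,t_h}(U_\rho Y_h)^2\big]+\E[w_{a_i,R}V_J].
\]
By \eqref{eq:wnorm}, the last term is at least $-3\sqrt m\,4^{-J}m^5\e\succeq-\frac12\e$. By Proposition~\ref{prop:square}, the sum over $h$ is at least $-\delta_i\e$, where $\delta_i\ge0$ and $\E_i\delta_i\le1/8$. By Markov's inequality, $\delta_i\le1/2$ for at least $3m/4$ indices $i$. For these indices, $\E[w_{a_i,R/e}V']+\E V\in\K$.

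Fix such an index and put $\omega=\mathbf 1_{\Omega'}w_{a_i,R/e}+\mathbf 1_\Omega$, so that $\E[\omega V]\in\K$. On the cube, $|a_i^\top x|\le\sqrt n\le\sqrt m$. By \eqref{eq:wnorm} and the Cauchy--Schwarz inequality, inserting the factor $\mathbf 1_{\Omega'}$ changes each of the two expectations in \eqref{eq:w} by at most
\[
3\sqrt m\cdot\sqrt m\cdot\sqrt{2m^{-4}}\le0.01,
\]
where we used $m\ge\hat D^4$. By symmetry, $\E[\mathbf 1_\Omega\,a_i^\top x]=0$. Hence
\[
0<\E\omega\le2.2,\qquad\E[\omega\,a_i^\top x]\ge\frac{3R}{4e}-0.01\ge0.27R.
\]
The point $\hat x\in Q$ given by \eqref{eq:member} thus satisfies $a_i^\top\hat x\ge0.27R/(2.2\,\theta)>D$.
\end{proof}

\begin{rmk}\label{rmk:foreach}
The theorem also covers guarantees for one objective at a time, as in \cite{PLT}. Suppose a randomized method, which does not see $c$, outputs a set $Q\supseteq P$ with a formulation of size at most $q$. Suppose that for each fixed $c$ it satisfies $\sup_Qc^\top x\le D\sup_Pc^\top x$ with probability at least $1/2$. Taking $c=a_i$ and averaging over $i$, we find an output with $\sup_Qa_i^\top x\le D$ for at least $m/2$ indices. So $q$ exceeds the right-hand side of \eqref{eq:small}.
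\end{rmk}

\section{The LP case}\label{sec:lp}

\subsection{The optimal size}

Recall that $q^*(m,n,D)$ is the least $q$ such that every system \eqref{eq:P} has a $D$-relaxation with a semidefinite formulation of size at most $q$.

\begin{thm}\label{thm:main}
Let $2\le n\le m$ and $D\ge1$. For every integer $d\ge1$,
\[
\min\left\{\Big(\frac{n}{\hat D^2}\Big)^{d+1},\ \frac{m}{\hat D^{4d}}\right\}<q^*(m,n,D)\le\mathcal C\left(\binom{n+d}{d}\ln^3m+\frac{m}{T_d(D)^4}\right).
\]
The lower bound holds for a random sign system with probability at least $1-2m^{-7}$, even if all symmetric cones are allowed.
\end{thm}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:rows} and Theorem~\ref{thm:lower}. For the upper bound, let $k$ be the least integer satisfying the first inequality of Theorem~\ref{thm:upper} with $s=1$. If $k\le m$, that theorem gives, with positive probability, a $D$-relaxation of size $N+2k+1\le4k$. If $k>m$, the original system has size $2m<2k$.
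\end{proof}

We have $\binom{n+d}d\le\sum_{j\le d}n^j\le2n^d$. The formula
\[
2T_d(D)=\big(D+\sqrt{D^2-1}\big)^d+\big(D-\sqrt{D^2-1}\big)^d
\]
gives $T_d(D)\ge D^d$ and $T_d(1+\eps)\ge\frac12(1+\sqrt{2\eps})^d$. In particular, Theorem~\ref{thm:main} implies \eqref{eq:intro}.

\begin{cor}\label{cor:regimes}
Let $2\le n\le m$, $\kappa=\ln m/\ln n$ and $q^*=q^*(m,n,D)$.
\begin{enumerate}[(i)]
\item If $d\ge1$ and $n^dD^{4d}\le m\le n^{d+1}D^{2d-2}$, then
\[
\frac{1}{(\mathcal C\ln m)^{10d}}\cdot\frac m{D^{4d}}\ \le\ q^*\ \le\ \mathcal C\ln^3m\cdot\frac m{D^{4d}}.
\]
\item If $D=1+\eps$ with $0<\eps\le1$, then
\[
m^{1-\mathcal C\ln\ln m/\ln n}\le q^*\le\mathcal C\,m^{1-\sqrt\eps/(4\ln n)}.
\]
\item If $\kappa\to\infty$, $\ln D/\ln\ln m\to\infty$ and $\ln D/\ln n\to0$, then
\[
q^*=m\,D^{-(4+o(1))\ln m/\ln n}.
\]
\item If $D=n^\alpha$ with fixed $0<\alpha<1/2$, $\kappa\to\infty$ and $\ln n/\ln\ln m\to\infty$, then
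\[
m^{\frac{1-2\alpha}{1+2\alpha}-o(1)}\le q^*\le m^{\frac1{1+4\alpha}+o(1)}.
\]
\end{enumerate}
\end{cor}
\begin{proof}
(i) The hypothesis says that $n^d\le m/D^{4d}\le(n/D^2)^{d+1}$. Insert this in \eqref{eq:intro} and use $2d+2\le4d$.

(ii) We first show that $q^*\ge m^{1-12\ln\hat D/\ln n}$. This is trivial if $n<\hat D^4$. Otherwise take $d=\lceil2\kappa\rceil\le3\kappa$. Then $(n/\hat D^2)^{d+1}\ge m$, so $q^*\ge m/\hat D^{12\kappa}$, as required. Since $\ln\hat D\le\mathcal C\ln\ln m$, the lower bound follows.

The upper bound follows from $q^*\le2m$ when $\kappa<2$. When $\kappa\ge2$, take $d=\lfloor\kappa/2\rfloor\ge\kappa/4$. Theorem~\ref{thm:main} gives
\[
q^*\le\mathcal C\big(\sqrt m\ln^3m+m(1+\sqrt{2\eps})^{-\kappa}\big).
\]
Now use $\ln(1+\sqrt{2\eps})\ge\sqrt\eps/4$ and $1-1/(4\ln2)>1/2$.

(iii) Take $d=\lceil\ln m/\ln(n/\hat D^2)\rceil$ in the lower bound and $d=\lfloor\ln m/\ln(nD^4)\rfloor$ in the upper bound. Both are $(1+o(1))\kappa$, and $\hat D=D^{1+o(1)}$.

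(iv) Take $d=\lceil\kappa/(1+2\alpha)\rceil$ in the lower bound and $d=\lceil\kappa/(1+4\alpha)\rceil$ in the upper bound, and use $\hat D=n^{\alpha+o(1)}$.
\end{proof}

\subsection{Interpretation of the bounds}

At fixed accuracy, the possible saving is governed by $\kappa=\ln m/\ln n$. By (ii), the factor $m/q^*$ lies between $e^{\sqrt\eps\kappa/4}/\mathcal C$ and $(\ln m)^{\mathcal C\kappa}$. So every system with $n=m^{o(1)}$ has a $(1+\eps)$-relaxation of size $o(m)$. When $m$ is polynomial in $n$, a random system allows at most a polylogarithmic saving.

In particular, when $m$ is polynomial in $n$, no relaxation of the Johnson--Lindenstrauss size $O(\eps^{-2}\ln m)$ has a constant relative error for all instances and objectives. By Remark~\ref{rmk:foreach}, this remains true if the guarantee is required for only one objective at a time. Some dependence on the instance in the error bound of \cite{PLT} is therefore unavoidable.

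Parts (i) and (iii) show that the fourth power in Theorem~\ref{thm:upper} is optimal. In the ranges of (i), with $d$ fixed, no choice of lift, projection or symmetric cone improves on \eqref{eq:projected} in the worst case by more than logarithmic factors. Outside these ranges our bounds can differ by a power of $D$. In (iv), both exponents equal $1-4\alpha+O(\alpha^2)$, and their difference is $8\alpha^2/((1+2\alpha)(1+4\alpha))$.

\section{Conclusion and future work}

A random projection compresses any system of two-sided linear, second-order cone or small semidefinite constraints, provided it is applied after a moment lift. For linear inequalities we determined the optimal size of a conic relaxation, up to logarithmic factors, in an infinite sequence of parameter ranges. This construction attains it.

Three questions remain open. The first is to close the gap in Corollary~\ref{cor:regimes}(iv). The upper exponent would be exact if $n/\hat D^2$ could be replaced by $n^{1-o(1)}$ in \eqref{eq:small}. The second is whether the factor $\ln\ln m$ in Corollary~\ref{cor:regimes}(ii) is needed. The third concerns computation. Our results bound the size of the cone, not the time needed to solve the problem. Problem \eqref{eq:projected} is dense and has $\binom{n+2d}{2d}$ auxiliary variables, so a practical version would probably need sparse projection matrices and sparse moment relaxations.

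\end{document}
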